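# Neural Paths and Grothendieck's Constant: Understanding the accuracy of Lipschitz certificates in deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When two inputs pass through a deep neural network (DNN), each hidden unit acts on their difference as a *gate*: it multiplies that difference by a number, which lies in $[0,1]$ for ReLU. Maximising over all gates gives the *formal Lipschitz constant*, the best Lipschitz bound obtainable without looking at the biases. It is NP-hard to compute, and the standard substitute is the semidefinite program LipSDP. With one hidden layer, this program is known to lose only a constant factor. For deeper networks, it has been open whether the loss can be bounded independently of the widths.

We show that it can. We write the dual of the program as a sum over paths, in which only adjacent layers interact, and round each layer independently. For a ReLU network of depth $d$, the loss is at most $\kappa(K+\frac12)^{d-2}$, where $K$ is Grothendieck's constant, $\kappa=\sqrt{\pi/2}$ for $\ell_2$ inputs, and $\kappa=K$ for $\ell_\infty$ inputs. The loss can approach $\kappa K^{d-2}$, and no polynomial-time algorithm guarantees less unless the Unique Games Conjecture fails or P = NP. For activations with slopes in $[-1,1]$, the worst-case loss is exactly $\kappa K^{d-2}$. We also show that the diagonal stability test for ReLU and tanh recurrent networks has worst-case loss exactly $2K$.

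## 1 Introduction

An activation $\chi$ satisfies $\chi(q)-\chi(q')=G\cdot(q-q')$ for a slope $G$. The difference between two runs of a DNN therefore passes through a linear network with the original weights and one gate at each hidden unit. Lakshminarayanan and Singh [11] proposed to treat gates as variables separate from the weights, and to split the contribution of each path into a gate part and a weight part. They used this to study training. We use it to study Lipschitz certificates, which must hold for every choice of the gates.

| | |
|---|---|
| Goal | *To find how much the semidefinite Lipschitz certificate loses in a deep network.* |
| Claim I (Sections 3, 5) | *The loss is bounded independently of the widths.* |
| Claim II (Sections 4, 5) | *Each additional layer can cost a full factor of Grothendieck's constant.* |

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. Inputs carry the $\ell_\nu$ norm, where $\nu\in\{2,\infty\}$, and $\|A\|_{\nu\to1}=\max_{\|x\|_\nu\le1}\|Ax\|_1$. A *family* is a finite list $a=(a(i))_i$ of vectors in a Euclidean space $H$ of arbitrary finite dimension. We write $|a|_s$ for the $\ell_s$ norm of $(\|a(i)\|)_i$. Matrices act on families by $(Aa)(j)=\sum_iA(j,i)a(i)$. The real Grothendieck constant is $K\in(1.67,1.79)$, and we put $\kappa_2=\sqrt{\pi/2}$ and $\kappa_\infty=K$.

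### 1.1 Background: Formal Lipschitz Constant and Semidefinite Certificate

A DNN of depth $d\ge2$ has weights $\Theta_l\in\mathbb R^{w_l\times w_{l-1}}$ for $l\in[d]$, with $w_d=1$, and biases $b_l$. It computes
$$f_{\Theta,b}(x)=\Theta_d\,\chi\big(\Theta_{d-1}\cdots\chi(\Theta_1x+b_1)\cdots+b_{d-1}\big).$$
The activation $\chi$ is Lipschitz and not affine. Let $\alpha<\beta$ be the infimum and supremum of its difference quotients, and put
$$c=\frac{\alpha+\beta}2,\qquad r=\frac{\beta-\alpha}2,\qquad \eta=\frac{|c|}{|c|+r}.$$
Thus $\eta=\frac12$ for ReLU, tanh, sigmoid and softplus, and $\eta=0$ for the absolute value and the sine.

A *gate matrix* is a diagonal matrix with diagonal entries in $[\alpha,\beta]$. The formal Lipschitz constant [6, 12, 22, 23] is
$$L_\nu(\Theta)=\max\big\{|\Theta_dG_{d-1}\Theta_{d-1}\cdots G_1\Theta_1x| \;:\; G_l\text{ gate matrices},\ \|x\|_\nu\le1\big\}.\tag{1}$$

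The certificate $\mathrm{SDP}_\nu(\Theta)$ is the infimum of the numbers $\gamma\ge0$ for which there are multipliers $\lambda_l(j)\ge0$ and $\tau(i)\ge0$ satisfying
$$\|q_d\|^2+\sum_{l=1}^{d-1}\sum_j\lambda_l(j)\big(z_l(j)-\alpha q_l(j)\big)\big(\beta q_l(j)-z_l(j)\big)\le\sum_i\tau(i)z_0(i)^2\tag{2}$$
for all real vectors $z_0,\dots,z_{d-1}$, where $q_l=\Theta_lz_{l-1}$. For $\nu=2$ we require $\tau(i)=\gamma^2$ for all $i$. This is LipSDP [7] with diagonal multipliers, which is its valid form [14]. For $\nu=\infty$ we require $\sum_i\tau(i)=\gamma^2$. This is the program of [23], written homogeneously.

**Prior works:** The inequality $L_\nu\le\mathrm{SDP}_\nu$ holds at every depth. For ReLU and $d=2$, Wang, Prakriya and Jha [23] used Grothendieck's inequalities to obtain the approximation factor $\kappa_\nu$ for semidefinite programs of this kind [7, 18]. For $d\ge3$ they related (1) to the cut norm of a tensor, and left the approximation guarantee open. General tensor methods do not supply one. The algorithm of Khot and Naor [10] for cubic forms in $n$ variables loses a factor of order $\sqrt{n/\log n}$, and the trilinear Grothendieck inequality with operator-valued variables is false [15].

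**Open Question:** For $d\ge3$, is $\mathrm{SDP}_\nu/L_\nu$ bounded independently of the widths? Does any polynomial-time algorithm have such a guarantee?

### 1.2 Our Contributions

We answer both questions affirmatively. To our knowledge, no width-independent guarantee was previously known beyond one hidden layer. The argument has three steps.

- We first express the certificate as the output of a gated network that carries vectors in place of numbers (Section 2). A unit receives only one vector, however many paths pass through it. Its gate can therefore be taken to be a multiple of the identity plus an operator of rank one.

- With rank-one gates, the feature of a path is a product of inner products, one for each edge. We round the layers independently and multiply the two numbers that meet at each unit. This produces scalar gates and proves Claim I (Sections 3 and 5).

- We then construct networks in which the losses of the layers multiply (Section 4). They prove Claim II and the hardness result (Section 5).

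Section 6 applies the method to products of spectral norms, skip connections and recurrent networks. All proofs are in the Appendix.

## 2 Paths and Signals: Encoding the Certificate as Gating Information

### 2.1 Paths, Gates and Biases

A path $p=(p_0,\dots,p_d)$ chooses one unit in each layer. Following [11], its *neural path value* (NPV) and *neural path feature* (NPF) are
$$v_\Theta(p)=\prod_{l=1}^d\Theta_l(p_l,p_{l-1}),\qquad\phi_{x,G}(p)=x(p_0)\prod_{l=1}^{d-1}G_l(p_l,p_l).$$
Then (1) reads $L_\nu(\Theta)=\max_{x,G}|\langle\phi_{x,G},v_\Theta\rangle|$. The following elementary fact explains why this is the right benchmark.

**Proposition 2.1.** *$L_\nu(\Theta)$ is the supremum, over all biases $b$, of the $\ell_\nu$ Lipschitz constant of $f_{\Theta,b}$.*

**Remark:** The biases do not appear in (2). No valid certificate with this property can be smaller than $L_\nu$.

### 2.2 Signals and Vector Gates

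**Definition 2.1.** A *signal* is a sequence of families $z_0,\dots,z_{d-1}$ in a common space $H$, one family for each layer, such that, with $q_l=\Theta_lz_{l-1}$,
$$|z_0|_\nu\le1,\qquad\|z_l(j)-c\,q_l(j)\|\le r\|q_l(j)\|\quad\text{for all }l\in[d-1],\ j\in[w_l].$$

**Proposition 2.2.** *$\mathrm{SDP}_\nu(\Theta)$ is the maximum of $|q_d|_2$ over all signals, and $L_\nu(\Theta)$ is the maximum over signals with $H=\mathbb R$.*

**Definition 2.2.** A *signed gate* is a diagonal matrix with entries in $[-1,1]$. A *vector gate* is a linear map on families of the form
$$(Uq)(j)=\langle\iota(j),q(j)\rangle\,o(j),$$
where the *read vectors* $\iota(j)$ and *write vectors* $o(j)$ have norm at most $1$.

**Remark:** If $\|u(j)\|\le\|q(j)\|$ for all $j$, then $u=Uq$ for some vector gate $U$. Take $\iota(j)=q(j)/\|q(j)\|$ and $o(j)=u(j)/\|q(j)\|$, with both equal to zero when $q(j)=0$. Hence every signal satisfies
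$$z_l=(cI+rU_l)\,\Theta_lz_{l-1}\tag{3}$$
for some vector gates $U_l$.

## 3 Rounding Along Paths: From Vector Gates to Scalar Gates

For a matrix $A$, let $\mathrm{vec}_\nu(A)=\max\{|Aa|_1:|a|_\nu\le1\}$. We use the following classical result.

**Proposition 3.1** (Grothendieck; see [1, 16]). *For $\nu\in\{2,\infty\}$, the supremum of $\mathrm{vec}_\nu(A)/\|A\|_{\nu\to1}$ over all nonzero real matrices $A$ equals $\kappa_\nu$.*

For $\nu=\infty$ this is the definition of $K$. For $\nu=2$ it is the positive semidefinite Grothendieck inequality, whose optimal constant is $\pi/2$, applied to $AA^\top$.

**Lemma 3.1** (Path rounding). *Let $k\ge0$. Let $M_1,\dots,M_{k+1}$ be matrices and $U_1,\dots,U_k$ vector gates of compatible sizes, and let $|a|_\nu\le1$. Then*
$$|M_{k+1}U_kM_k\cdots U_1M_1a|_1\le\kappa_\nu K^k\max_{S_1,\dots,S_k}\|M_{k+1}S_kM_k\cdots S_1M_1\|_{\nu\to1},$$
*where the maximum is over signed gates.*

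**Remark:** The read vector of a unit interacts only with the previous layer, and its write vector only with the next. The two can therefore be rounded with independent randomness. The rounding changes the NPF and leaves the NPV untouched.

## 4 Relay Networks: Decoupling the Layers

To make the losses of different layers multiply, we give each layer a separate pair of units for every combination of an incoming and an outgoing coordinate.

**Definition 4.1.** Let $A_l\in\mathbb R^{m_l\times n_l}$ for $l\in[d-1]$, and put $n_d=1$. Hidden layer $l$ has units $(j,i,\epsilon)\in[m_l]\times[n_{l+1}]\times\{\pm1\}$. Define
$$(E_ly)(j,i,\epsilon)=\epsilon\,y(j),\qquad(R_lz)(i)=\frac12\sum_{j,\epsilon}z(j,i,\epsilon).$$
The *relay network* of $A_1,\dots,A_{d-1}$ has weights
$$\Theta_1=E_1A_1,\qquad\Theta_l=E_lA_lR_{l-1}\quad(1<l<d),\qquad\Theta_d=R_{d-1}.$$

**Proposition 4.1.** *For every slope interval $[\alpha,\beta]$, the relay network satisfies*
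$$L_\nu=r^{d-1}\|A_1\|_{\nu\to1}\prod_{l=2}^{d-1}\|A_l\|_{\infty\to1},\qquad\mathrm{SDP}_\nu\ge r^{d-1}\,\mathrm{vec}_\nu(A_1)\prod_{l=2}^{d-1}\mathrm{vec}_\infty(A_l).$$

**Remark:** As a toy case, let every $A_l$ equal $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Then $\|A_l\|_{\infty\to1}=2$, while two orthonormal vectors give $\mathrm{vec}_\infty(A_l)\ge2\sqrt2$. So a ReLU network of width $8$ can already have $\mathrm{SDP}_\infty/L_\infty\ge2^{(d-1)/2}$.

## 5 Accuracy of the Certificate: Roles of Width and Depth

**Theorem 5.1.** *Let $d\ge2$ and $\nu\in\{2,\infty\}$. For all widths and all weights,*
$$L_\nu(\Theta)\le\mathrm{SDP}_\nu(\Theta)\le\kappa_\nu(K+\eta)^{d-2}\,L_\nu(\Theta).$$
*For every $\varepsilon>0$ there is a network of depth $d$ with $L_\nu>0$ and $\mathrm{SDP}_\nu\ge(\kappa_\nu K^{d-2}-\varepsilon)L_\nu$.*

- **Width** and input dimension do not enter the bound, which is Claim I. At $d=2$ we recover the factor of [23].

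- **Depth** enters exponentially, and the second statement shows that it must, which is Claim II. When $\eta=0$, the worst-case ratio is exactly $\kappa_\nu K^{d-2}$ at every depth.

- **For ReLU**, the worst-case cost of a layer lies between $K$ and $K+\frac12$. We do not determine its exact value.

The exponential loss is shared by all efficient methods. We say that an algorithm approximates $L_\nu$ within a factor $C$ if its output always lies in $[L_\nu,CL_\nu]$.

**Theorem 5.2.** *Fix $d\ge2$, the slope interval and $\varepsilon>0$.*

*(i) It is NP-hard to approximate $L_\infty$ within $(\pi/2)^{d-1}-\varepsilon$, and $L_2$ within $(\pi/2)^{d-3/2}-\varepsilon$.*

*(ii) Assuming the Unique Games Conjecture, it is NP-hard to approximate $L_\nu$ within $\kappa_\nu K^{d-2}-\varepsilon$.*

**Remark:** Under that conjecture and P $\ne$ NP, the program (2) has the optimal polynomial-time approximation factor at every depth when $\eta=0$.

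## 6 Consequences: Spectral Norms, Skip Connections and Recurrence

### 6.1 Products of Spectral Norms

Rescaling the hidden units of a ReLU network by positive numbers changes neither its function nor its NPV. It can change $\prod_l\|\Theta_l\|$ by an arbitrarily large factor. The best bound of this form is
$$\mathrm{Spec}(\Theta)=\inf_D\prod_{l=1}^d\|D_l\Theta_lD_{l-1}^{-1}\|,$$
where $D_1,\dots,D_{d-1}$ are positive diagonal matrices, $D_0=I$ and $D_d=1$.

**Corollary 6.1.** *For ReLU networks,*
$$L_2(\Theta)\le\mathrm{Spec}(\Theta)\le\sqrt{2\pi}\,(2K)^{d-2}L_2(\Theta),$$
*and the constant is optimal for every $d\ge2$.*

### 6.2 Skip Connections and Vector Outputs

Now allow $q_l=\sum_{k<l}\Theta_{lk}z_k$ for $l\in[d]$, and an output of any dimension with the Euclidean norm. Define $L_\nu$ as the maximum of $\|q_d\|$ subject to $z_l=G_lq_l$ and $\|z_0\|_\nu\le1$, and define $\mathrm{SDP}_\nu$ by (2). Propositions 2.1 and 2.2 hold in this setting with the same proofs.

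**Proposition 6.2.** *For these networks, $L_\nu\le\mathrm{SDP}_\nu\le\kappa_\nu(K+1)^{d-1}L_\nu$.*

### 6.3 Recurrent Networks

Consider $z_t=\chi(Wz_{t-1}+b_t)$ with $W\in\mathbb R^{n\times n}$ and unrestricted inputs $b_t$. By Proposition 2.1, the worst-case Lipschitz constant of the map $z_0\mapsto z_k$ has exponential rate
$$\rho(W)=\lim_{k\to\infty}\ \max_{G_1,\dots,G_k}\|G_kW\cdots G_1W\|^{1/k}.$$
The limit exists by submultiplicativity. A standard test that the network forgets its initial state [5, 24] uses
$$\bar\mu(W)=\inf\{\|DWD^{-1}\|:D\text{ positive diagonal}\}.$$

**Theorem 6.3.** *For every $n$ and $W$,*
$$\frac rK\,\bar\mu(W)\le\rho(W)\le(|c|+r)\,\bar\mu(W),$$
*and $K$ cannot be replaced by a smaller constant. In particular, for ReLU and tanh we have $\rho\le\bar\mu\le2K\rho$, and the factor $2K$ is optimal.*

**Remark:** The rate $\rho(W)$ is a joint spectral radius. For a general set of $n\times n$ matrices, the guarantee for quadratic Lyapunov functions is a factor $\sqrt n$ [3].

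## 7 Related Work

**Paths and gates:** The NPF, the NPV and the separation of gates from weights are taken from [11]. That work also uses independence across layers to factorise an expectation along a path. There the weights are random and the gates fixed, whereas here the weights are fixed and the gates random. Bounding each path separately gives the path-norm Lipschitz bound [8], which ignores cancellation between paths.

**Lipschitz estimation:** Maximisation over gates appears in [6, 12, 22]. The work closest to ours is [23], to which we owe the use of Grothendieck's inequalities for this problem. The Lipschitz constant at *given* biases can be much smaller than $L_\nu$, and is hard to approximate [9]. Our guarantees do not concern that quantity.

**Grothendieck inequalities:** Lemma 3.1 is an iterated Grothendieck inequality, and multilinear inequalities of this type go back to Blei [2]. Our contribution is to bring the deep certificate into this form and to show that networks can approach the iterated constant. Tselishchev [20] proved that unconditional Schauder frames in Hilbert space can be rescaled to frames. In our terms, this is a dimension-free rescaling bound for one layer of signed gates between Euclidean spaces, and Corollary 6.1 is a multilayer analogue.

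**Robust control:** It is classical that multiplier tests become exact when scalar uncertainties are replaced by operators [13]. Proposition 2.2 is an instance of this principle. Treil [19] showed that the gap to $\bar\mu$ is unbounded for complex gates that are constant in time. Our proof of Theorem 6.3 relies on the gates being free to change at each step.

## 8 Conclusion

Written as a sum over paths, the semidefinite Lipschitz certificate can be rounded one layer at a time. Its loss is therefore bounded independently of the widths. The worst-case loss is exponential in the depth, with base exactly $K$ for symmetric slopes. The exact base for ReLU, which lies in $[K,K+\frac12]$, remains open.

## 9 Broader Impact

Lipschitz certificates support claims of robustness and stability. Our results limit how much any certificate that ignores the biases can improve on LipSDP. Larger improvements have to use the biases. The lower bounds are worst-case statements and do not measure the loss on trained networks.

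# Appendix

## A Proofs of technical results

**Proof of Proposition 2.1.** For two inputs, the differences of the hidden outputs satisfy $z_l=G_lq_l$, where $G_l$ contains difference quotients of $\chi$. Any slope may be used where $q_l(j)=0$. So the Lipschitz constant is at most $L_\nu$ for every $b$.

Conversely, the objective in (1) is convex in each gate entry separately. It therefore has a maximiser with all gate entries in $\{\alpha,\beta\}$. Since $\chi$ is Lipschitz, it is the integral of its derivative. So for every $\delta>0$ there are points of differentiability $t_\alpha,t_\beta$ at which $\chi'$ is within $\delta$ of $\alpha$ and $\beta$ respectively.

Choose the biases layer by layer so that, at $x=0$, each pre-activation equals $t_\alpha$ or $t_\beta$ as the maximiser prescribes. By the chain rule, the derivative of $f_{\Theta,b}$ at $0$ is the gated linear map whose gates are $\chi'(t_\alpha)$ and $\chi'(t_\beta)$. Its norm tends to $L_\nu$ as $\delta\to0$. ∎

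**Proof of Proposition 2.2.** For scalars, $|z-cq|\le r|q|$ holds exactly when $z=Gq$ for some $G\in[\alpha,\beta]$. This proves the statement about $L_\nu$.

Next, note that $(z-\alpha q)(\beta q-z)=r^2q^2-(z-cq)^2$. Minimising $\gamma^2$ subject to (2) is a semidefinite program. Its dual variable is a positive semidefinite matrix indexed by the input and hidden units, which we write as the Gram matrix of vectors $z_l(j)$. The Lagrangian is
$$\gamma^2-\sum_i\tau(i)\|z_0(i)\|^2+|q_d|_2^2+\sum_{l,j}\lambda_l(j)\Big(r^2\|q_l(j)\|^2-\|z_l(j)-cq_l(j)\|^2\Big).$$
Its infimum over the permitted $\gamma,\tau,\lambda$ is $|q_d|_2^2$ if $z$ is a signal, and $-\infty$ otherwise.

A strictly feasible semidefinite program with finite value has no duality gap, and its dual optimum is attained [21]. It remains to check strict feasibility. Use the invertible change of variables $u_0=z_0$, $u_l=z_l-cq_l$. Each $q_l$ is linear in $u_0,\dots,u_{l-1}$, so $\|q_l\|^2\le C\sum_{k<l}\|u_k\|^2$ for some $C>0$. With $\tau\equiv t_0$ and $\lambda_l\equiv t_l$, the right side of (2) minus the left side equals
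$$\sum_{l=0}^{d-1}t_l\|u_l\|^2-r^2\sum_{l=1}^{d-1}t_l\|q_l\|^2-\|q_d\|^2.$$
Choose $t_{d-1},\dots,t_0$ in this order with $t_k>C+Cr^2\sum_{l>k}t_l$. The form is then positive definite, and all multipliers are positive. ∎

**Proof of Lemma 3.1.** We first round a single layer. Let $|o|_\nu\le1$ and $|\iota|_\infty\le1$, and put $N(j,i)=\langle\iota(j),o(i)\rangle$. The compact convex set
$$\mathcal C=\operatorname{conv}\{ts^\top:\|t\|_\infty\le1,\ \|s\|_\nu\le1\}$$
has support function $A\mapsto\|A\|_{\nu\to1}$. By Proposition 3.1, every matrix $A$ satisfies
$$\sum_{j,i}A(j,i)N(j,i)\le\mathrm{vec}_\nu(A)\le\kappa_\nu\|A\|_{\nu\to1}.$$
By the separation theorem, $N\in\kappa_\nu\mathcal C$. Hence there is a finitely supported random pair $(t,s)$, with $\|t\|_\infty\le1$ and $\|s\|_\nu\le1$, such that
$$\langle\iota(j),o(i)\rangle=\kappa_\nu\,\mathbb E[t(j)s(i)]\quad\text{for all }i,j.\tag{4}$$

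Now let $\iota_l,o_l$ be the read and write vectors of $U_l$, and put $o_0=a$. Let $y=M_{k+1}U_k\cdots U_1M_1a$, and choose vectors $\iota_{k+1}(j)$ of norm at most $1$ with $\langle\iota_{k+1}(j),y(j)\rangle=\|y(j)\|$. Expanding over paths $p=(p_0,\dots,p_{k+1})$ gives
$$|y|_1=\sum_pv(p)\prod_{l=1}^{k+1}\langle\iota_l(p_l),o_{l-1}(p_{l-1})\rangle,\qquad v(p)=\prod_{l=1}^{k+1}M_l(p_l,p_{l-1}).$$

Apply (4) to each pair $(\iota_l,o_{l-1})$, using the index $\nu$ for $l=1$ and the index $\infty$ for $l>1$. Draw the resulting pairs $(t_l,s_{l-1})$ independently for $l=1,\dots,k+1$. A path uses each pair exactly once, so
$$\prod_{l=1}^{k+1}\langle\iota_l(p_l),o_{l-1}(p_{l-1})\rangle=\kappa_\nu K^k\,\mathbb E\Big[s_0(p_0)\,t_{k+1}(p_{k+1})\prod_{l=1}^kt_l(p_l)s_l(p_l)\Big].$$
Let $S_l$ be the signed gate with diagonal entries $t_l(j)s_l(j)$. Summing over paths, we obtain
$$|y|_1=\kappa_\nu K^k\,\mathbb E\big[t_{k+1}^\top M_{k+1}S_kM_k\cdots S_1M_1s_0\big].$$
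The lemma follows because $\|t_{k+1}\|_\infty\le1$ and $\|s_0\|_\nu\le1$. ∎

**Proof of Proposition 4.1.** For a gate matrix $G$ with diagonal entries $G(j,i,\epsilon)$,
$$(R_lGE_ly)(i)=\sum_j\frac{G(j,i,+1)-G(j,i,-1)}2\,y(j).$$
The coefficients range over $[-r,r]$, independently for different pairs $(j,i)$. So $R_lGE_ly$ ranges over the whole cube $\{\xi:\|\xi\|_\infty\le r\|y\|_1\}$.

Put $\xi_0=z_0$ and $\xi_l=R_lz_l$, so that $q_l=E_lA_l\xi_{l-1}$ for $l\in[d-1]$. By induction, for $l\ge1$ the values of $\xi_l$ reachable by scalar signals form the cube of radius $r^l\|A_1\|_{\nu\to1}\prod_{k=2}^l\|A_k\|_{\infty\to1}$. The output is $\xi_{d-1}$, which gives the formula for $L_\nu$.

For the certificate, let $a_1$ attain $\mathrm{vec}_\nu(A_1)$, and let $a_l$ attain $\mathrm{vec}_\infty(A_l)$ for $2\le l\le d-1$. Place these families in one space, and let $a_d$ consist of one unit vector. Define
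$$z_0=a_1,\qquad z_l(j,i,\epsilon)=c\,q_l(j,i,\epsilon)+r\,\|q_l(j,i,\epsilon)\|\,a_{l+1}(i).$$
This is a signal. In $R_lz_l$, the terms containing $c$ cancel in the sum over $\epsilon$, leaving
$$\xi_l=r\,|A_l\xi_{l-1}|_1\,a_{l+1}.$$
By induction, the output has norm $r^{d-1}\mathrm{vec}_\nu(A_1)\prod_{l=2}^{d-1}\mathrm{vec}_\infty(A_l)$. Proposition 2.2 completes the proof. ∎

### A.1 Proof of Theorem 5.1

We first compare signed gates with gates in $[\alpha,\beta]$. We use the convention $0^0=1$.

**Lemma A.1.** *Let $F$ be a multilinear map from $k$ diagonal matrices to a normed space, with $\|F(G_1,\dots,G_k)\|\le L$ for all gate matrices. Let $T\subseteq[k]$, let $S_l$ be a signed gate for $l\in T$, and let $S_l=I$ for $l\notin T$. Then*
$$|c|^{k-|T|}\,r^{|T|}\,\|F(S_1,\dots,S_k)\|\le\eta^{k-|T|}L.$$

*Proof.* For $l\in T$, write $rS_l=\frac12(cI+rS_l)-\frac12(cI-rS_l)$. Both matrices in brackets are gate matrices. For $l\notin T$, write $cI=\eta\cdot gI$, where $g\in\{\alpha,\beta\}$ is an endpoint of largest absolute value. Expand by multilinearity. The absolute values of the coefficients sum to $\eta^{k-|T|}$. ∎

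**Proof of Theorem 5.1.** The inequality $L_\nu\le\mathrm{SDP}_\nu$ follows from Proposition 2.2.

For the upper bound, we first absorb the last hidden layer into the output. Let $B$ be the matrix with the row $c\,\Theta_d\Theta_{d-1}$ and, for each $j\in[w_{d-1}]$, the row $r\,\Theta_d(1,j)\,\Theta_{d-1}(j,\cdot)$. Gate matrices are exactly the matrices $cI+rS$ with $S$ a signed gate. Hence $\max_G|\Theta_dG\Theta_{d-1}z|=\|Bz\|_1$ for every real vector $z$. With $k=d-2$, this gives
$$L_\nu=\max_{G_1,\dots,G_k}\|F(G_1,\dots,G_k)\|_{\nu\to1},\qquad F(G_1,\dots,G_k)=BG_k\Theta_k\cdots G_1\Theta_1.\tag{5}$$

Take an optimal signal from Proposition 2.2. By the triangle inequality and the constraints in layer $d-1$,
$$\mathrm{SDP}_\nu\le|c|\,\|\Theta_dq_{d-1}\|+r\sum_j|\Theta_d(1,j)|\,\|q_{d-1}(j)\|=|Bz_k|_1.$$
Expanding (3) in the first $k$ layers gives
$$Bz_k=\sum_{T\subseteq[k]}c^{k-|T|}r^{|T|}\,y_T,\qquad y_T=BV_k\Theta_k\cdots V_1\Theta_1z_0,$$
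where $V_l=U_l$ for $l\in T$ and $V_l=I$ otherwise.

In $y_T$, multiply together the matrices that are separated only by identities. This leaves $|T|$ vector gates and $|T|+1$ matrices. Lemma 3.1 gives
$$|y_T|_1\le\kappa_\nu K^{|T|}\max\|F(S_1,\dots,S_k)\|_{\nu\to1},$$
where the maximum is over signed gates $S_l$ for $l\in T$, with $S_l=I$ otherwise. By (5) and Lemma A.1,
$$\mathrm{SDP}_\nu\le\kappa_\nu L_\nu\sum_{T\subseteq[k]}K^{|T|}\eta^{k-|T|}=\kappa_\nu(K+\eta)^{d-2}L_\nu.$$

For the last statement, Proposition 3.1 supplies matrices with $\mathrm{vec}_\nu(A_1)/\|A_1\|_{\nu\to1}$ arbitrarily close to $\kappa_\nu$, and with $\mathrm{vec}_\infty(A_l)/\|A_l\|_{\infty\to1}$ arbitrarily close to $K$ for $l\ge2$. Apply Proposition 4.1 to their relay network. ∎

### A.2 Proof of Theorem 5.2

Say that a matrix norm has *hardness gap* $g$ if, for every $\delta>0$, there is a polynomial-time reduction from SAT to rational matrices with the following property. Satisfiable formulas give norm at least $g-\delta$, and unsatisfiable formulas give norm at most $1$. We use two known reductions.

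- The norm $\|\cdot\|_{2\to1}$ has hardness gap $\sqrt{\pi/2}$ (Briët, Regev and Saket [4]). Since $\|AA^\top\|_{\infty\to1}=\|A\|_{2\to1}^2$, the norm $\|\cdot\|_{\infty\to1}$ has hardness gap $\pi/2$.

- Assuming the Unique Games Conjecture, $\|\cdot\|_{\infty\to1}$ has hardness gap $K$ (Raghavendra and Steurer [17]).

Given one formula, construct $A_1$ by a reduction for $\|\cdot\|_{\nu\to1}$, and $A_2,\dots,A_{d-1}$ by a reduction for $\|\cdot\|_{\infty\to1}$. Let $g_l$ be the gap used for $A_l$. The relay network of these matrices has polynomial size.

By Proposition 4.1, $r^{-(d-1)}L_\nu$ is at least $\prod_l(g_l-\delta)$ if the formula is satisfiable, and at most $1$ otherwise. For small $\delta$, an approximation within $\prod_lg_l-\varepsilon$ distinguishes the two cases. Substituting the gaps above gives (i) and (ii). ∎

## B Proofs for Section 6

**Proof of Corollary 6.1.** Let $L^\pm$ and $\mathrm{SDP}^\pm$ denote $L_2$ and $\mathrm{SDP}_2$ for the slope interval $[-1,1]$. We claim that $\mathrm{Spec}=\mathrm{SDP}^\pm$.

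Put $\Lambda_l=\operatorname{diag}(\lambda_l)$, $\Lambda_0=\gamma^2I$ and $\Lambda_d=1$. For this interval, (2) has no cross terms between different $z_l$. It is therefore equivalent to
$$\Theta_l^\top\Lambda_l\Theta_l\preceq\Lambda_{l-1}\quad\text{for all }l\in[d].$$
By mixing with a strictly feasible point, we may restrict the infimum to positive definite $\Lambda_l$. Take $D_l=\Lambda_l^{1/2}$ for $l\in[d-1]$. The first factor in the definition of $\mathrm{Spec}$ is then at most $\gamma$, and all the others are at most $1$.

Conversely, given $D$, let $\sigma_l=\|D_l\Theta_lD_{l-1}^{-1}\|$. Then $\Lambda_l=(\sigma_{l+1}\cdots\sigma_d)^2D_l^2$ is feasible with $\gamma=\sigma_1\cdots\sigma_d$. This proves the claim.

For ReLU we have $L_2\le L^\pm\le2^{d-1}L_2$, where the second inequality is Lemma A.1 with $T=[d-1]$. Theorem 5.1 with $\eta=0$ now gives
$$L_2\le\mathrm{Spec}\le\sqrt{\pi/2}\,K^{d-2}\,2^{d-1}L_2=\sqrt{2\pi}\,(2K)^{d-2}L_2.$$
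On relay networks, $L^\pm=2^{d-1}L_2$ by Proposition 4.1, and $\mathrm{SDP}^\pm/L^\pm$ can approach $\sqrt{\pi/2}\,K^{d-2}$. So the constant is optimal. ∎

**Proof of Proposition 6.2.** The first inequality follows from Proposition 2.2.

For the second, put $u_0=z_0$ and $u_l=(z_l-cq_l)/r$. Successive substitution gives $q_l=\sum_{k<l}M_{lk}u_k$, for matrices $M_{lk}$ that depend only on the weights, $c$ and $r$. The gates $G_l=cI+rS_l$ correspond to $u_l=S_lq_l$. The gated linear map is therefore
$$J(S)=\sum_{T\subseteq[d-1]}J_T(S),\qquad J_T(S)=M_{d,l_k}S_{l_k}M_{l_k,l_{k-1}}\cdots S_{l_1}M_{l_1,0},$$
where $T=\{l_1<\dots<l_k\}$ and $J_\emptyset=M_{d,0}$. For independent uniform signs $\epsilon_l$,
$$J_T(S)=\mathbb E\Big[J(\epsilon_1S_1,\dots,\epsilon_{d-1}S_{d-1})\prod_{l\in T}\epsilon_l\Big].$$
Hence $\|J_T(S)x\|\le L_\nu$ whenever $\|x\|_\nu\le1$.

An optimal signal has $u_l=U_lq_l$ for vector gates $U_l$, and so $q_d=\sum_TJ_T(U)z_0$. Choose a nonnegative unit vector $\omega$ with $|q_d|_2=|\operatorname{diag}(\omega)q_d|_1$. By the Cauchy–Schwarz inequality, $\|\operatorname{diag}(\omega)J_T(S)\|_{\nu\to1}\le L_\nu$. Lemma 3.1 then gives
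$$|\operatorname{diag}(\omega)J_T(U)z_0|_1\le\kappa_\nu K^{|T|}L_\nu.$$
Summing over $T\subseteq[d-1]$ proves the bound. ∎

**Proof of Theorem 6.3.** Diagonal matrices commute, so $\|DGWD^{-1}\|\le(|c|+r)\|DWD^{-1}\|$ for every gate matrix $G$. This gives the upper bound on $\rho$.

For the lower bound, there is nothing to prove if $\bar\mu(W)=0$. By homogeneity we may assume $\bar\mu(W)=1$. Then no nonnegative diagonal matrix $P$ satisfies $W^\top PW\prec P$, since such a $P$ would be positive definite with $\|P^{1/2}WP^{-1/2}\|<1$.

Let $P$ range over nonnegative diagonal matrices of trace $1$, and $X$ over positive semidefinite matrices of trace $1$. The minimax theorem gives
$$\max_X\min_P\operatorname{tr}\big(P(WXW^\top-X)\big)=\min_P\lambda_{\max}(W^\top PW-P)\ge0.$$
A maximiser $X$ is the Gram matrix of a nonzero family $z$ with $\|z(j)\|\le\|(Wz)(j)\|$ for all $j$. Hence $z=UWz$ for a vector gate $U$, and so $z=(UW)^kz$ for every $k$.

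Normalise so that $|z|_\infty=1$. Apply Lemma 3.1 with $M_{k+1}=I$, and then Lemma A.1 with $T=[k]$. We get
$$1\le|z|_1\le K^{k+1}r^{-k}\max_{G_1,\dots,G_k}\|G_kW\cdots G_1W\|_{\infty\to1}.$$
All norms on $\mathbb R^{n\times n}$ are equivalent. Taking $k$-th roots and letting $k\to\infty$ gives $\rho(W)\ge r/K$.

For optimality, take a nonzero matrix $A$, padded with zeros so that it is $m\times m$. Define $E$ and $R$ as in Definition 4.1 on the units $[m]\times[m]\times\{\pm1\}$, and put $W=EAR$. By the proof of Proposition 4.1, $\|RGEA\xi\|_\infty\le r\|A\|_{\infty\to1}\|\xi\|_\infty$ for every gate matrix $G$. Since
$$G_kW\cdots G_1W=G_kEA\,(RG_{k-1}EA)\cdots(RG_1EA)\,R,$$
we have $\rho(W)\le r\|A\|_{\infty\to1}$.

Let the family $a$ attain $\sigma=\mathrm{vec}_\infty(A)$. Put $y=Aa$ and $z(j,i,\epsilon)=\|y(j)\|\,a(i)/\sigma$. Then $Rz=a$, so $z\ne0$ and
$$\|(Wz)(j,i,\epsilon)\|=\|y(j)\|\ge\sigma\,\|z(j,i,\epsilon)\|.$$
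It follows that $|DWz|_2\ge\sigma|Dz|_2$ for every positive diagonal $D$, and hence $\bar\mu(W)\ge\sigma$. Therefore
$$\frac{r\,\bar\mu(W)}{\rho(W)}\ge\frac{\mathrm{vec}_\infty(A)}{\|A\|_{\infty\to1}}.$$
By Proposition 3.1, the right side can be made arbitrarily close to $K$. ∎
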